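\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The Speed of Forecast Aggregation in Networks of Bayesian Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ Bayesian agents on a connected undirected network. The agents hold conditionally independent signals about a binary event, and in every round each of them announces her forecast to her neighbors. The forecasts are known to converge to the optimal forecast, the one that is based on all the signals. How long this takes has been understood only in special cases, such as Gaussian signals. The general bound is exponential in $n$ even for binary signals.

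We determine the worst-case speed up to a constant factor: $\Theta(n/\sqrt{\eps})$ rounds are necessary and sufficient for every agent to come within $\eps$ of the optimal logarithmic loss. The upper bound holds for arbitrary signal distributions, for overlapping evidence, and for messages of $O(\log(n/\eps))$ bits. On networks of diameter $D$ we also prove the bound $O(\sqrt{nD/\eps}\,\log^2(1/\eps))$, and on strongly connected directed networks the bound $O(nD\eps^{-1}\log^4(1/\eps))$.
\end{abstract}

\section{Introduction}

How long must a group talk before each of its members forecasts as well as someone who has seen all the evidence? To make the question precise we need to settle three points:

\begin{itemize}
\item[(a)] What do the agents know, and what do they say?
\item[(b)] What do they learn in the limit?
\item[(c)] How is the speed of learning measured?
\end{itemize}

\noindent
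\textbf{What do the agents know, and what do they say?}
We use the standard \emph{revealed beliefs} model \cite{GP,PK,MT}. The agents have a common prior about a binary event and receive signals that are independent given the event. In every round each agent computes her posterior and announces it truthfully to her neighbors. The network and the signal distributions are common knowledge.

\noindent
\textbf{What do they learn in the limit?}
On a connected network the agents eventually agree. Mossel, Sly and Tamuz \cite{MST} (see also \cite{MT}) proved that they agree on the \emph{optimal forecast}, namely the posterior given all the signals. Their proof concerns the limit and gives no rate.

\noindent
\textbf{How is the speed of learning measured?}
The \emph{regret} of an agent is her expected logarithmic loss minus that of the optimal forecast. We count the rounds until the regret of every agent is at most $\eps$.

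The speed of Bayesian learning on general networks is a long-standing question; see \cite{GK,MOT,HJMR19}. For Gaussian signals every announcement is linear in the signals, and a dimension count shows that $2nD$ rounds suffice on a network with $n$ agents and diameter $D$ \cite{MOT}. For other signals linearity is lost after one round, and already in the next round the posteriors are NP-hard to approximate \cite{HJMR21}. To our knowledge, the only general bound comes from counting how often the agents' information partitions can be refined. That bound is exponential in $n$ for binary signals, and it says nothing for infinite signal spaces. In this paper we find the worst-case speed for arbitrary signals.

\subsection{Networks and partial evidence}
What makes networks difficult is that an agent hears the same evidence through several neighbors. Babichenko and Garber \cite{BG} isolated this difficulty in their \emph{partial evidence} model, in which each expert sees a subset of a pool of conditionally independent signals. They studied a single aggregator who does not know the information structure and learns from a sequence of realized events. They observed that the optimal forecast is linear in the log-likelihood space, that the logarithmic loss is convex there, and that extreme forecasts can be handled separately by a threshold. They also showed that information is lost along the kernel of the matrix that records who sees what.

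Our problem has one event, no feedback about its outcome, and many agents who respond to each other. Nevertheless, the first group of observations leads to our upper bounds, and the last observation is the starting point of our lower bound.

\subsection{Summary of Results}
On every connected undirected network, $O(n/\sqrt\eps)$ rounds suffice (Theorem \ref{th:und}). The constant is absolute. It does not depend on the number of signals, on their distributions, or on how the agents' evidence overlaps. The same theorem gives a bound that is sublinear in $n$ when the diameter is small. Both bounds survive when announcements are rounded to $O(\log(n/\eps))$ bits (Proposition \ref{pro:round}).

The bound $O(n/\sqrt\eps)$ is tight in $n$ and $\eps$ simultaneously, even for bounded signals that are each held by a single agent (Theorem \ref{th:low}). Equivalently, the worst-case regret after $t$ rounds is $\Theta(\min\{1,n^2/t^2\})$.

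Learning also takes polynomially many rounds when observation is not mutual (Theorem \ref{th:dir}). For such networks we do not determine the exact rate.

\begin{table}[h]
\centering
\caption{Worst-case number of rounds until every regret is at most $\eps$. The notation $\tilde O$ hides powers of $\log(1/\eps)$ only.}
\medskip
\begin{tabular}{|l|c|}
\hline
Undirected, $n$ agents & $\Theta(n/\sqrt\eps)$ \\ \hline
Undirected, $n$ agents, diameter $D$ & $\tilde O(\sqrt{nD/\eps})$ \\ \hline
Directed, $n$ agents, diameter $D$ & $\tilde O(nD/\eps)$ \\ \hline
\end{tabular}
\end{table}

\subsection{Techniques}
In the upper bounds we never compute a posterior. Linearity and convexity in the log-likelihood space bound the regret of a Bayesian forecast by a \emph{linear} function of that forecast, namely the inner product of its error with the sum of the log-likelihoods of all signals. In \cite{BG} this structure drives a gradient descent algorithm. We use it to certify progress. An agent's error is orthogonal to her own signals, so the linear function can be rewritten as a sum of disagreements along the edges of a spanning tree.

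Two obstacles remain. First, the usual martingale argument shows only that two neighbors differ by $O(t^{-1/2})$ in a typical round out of $t$. Since our bound is linear, we may add up the disagreements over time \emph{with their signs}. On an undirected edge this sum is a difference of two martingale transforms, and its norm does not grow with $t$ at all. Second, log-likelihoods may be huge or infinite. We truncate them, and we avoid a logarithmic loss in the main bound by showing that they are rarely large when the optimal forecast is far from $0$ and $1$.

In the lower bound, one agent hears six overlapping sums of signals. These determine the optimal forecast up to a single bit. The bit is a product of two signs, and no one who matters knows both. The agents then find it out by a slow elimination, in which every step has to cross a long path.

\subsection{Related Literature}

\subsubsection{Bayesian learning in networks}
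Geanakoplos and Polemarchakis \cite{GP} showed that two agents with finite partitions who exchange posteriors reach the agreement of Aumann \cite{Aumann}. Parikh and Krasucki \cite{PK} extended this to networks. The paper \cite{GP} also has an example with correlated information in which the announcements stay constant for arbitrarily many rounds. The elimination phase of our lower bound is of this type. Our task is to produce such a situation from conditionally independent signals, with constant probability. The masks that we use for this are a familiar device in secure computation \cite{FKN}.

The orthogonality of an agent's error to her own log-likelihood underlies the limit theorem of \cite{MST}. A similar argument appears in Ostrovsky's treatment of additive securities \cite{Ostrovsky}. Our use of Lemma \ref{lem:lin} is a quantitative version of it. Polynomial bounds for Gaussian signals are due to DeMarzo, Vayanos and Zwiebel \cite{DVZ} and to Mossel, Olsman and Tamuz \cite{MOT}. Those bounds concern exact convergence. Theorem \ref{th:low} implies that for general signals no function of the network alone bounds the time to exact convergence. We do not address the model of \cite{GK,HJMR19}, where agents announce only a binary action.

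\subsubsection{Agreement protocols and machine learning}
Aaronson \cite{Aaronson} bounded the time to approximate agreement, for two agents and on networks. The martingale formed by alternating announcements is used there and by Hanson \cite{Hanson}. Agreement alone does not imply accuracy. Conditions under which it does were given for two parties in \cite{FNW,CGGGRS}. Kong and Schoenebeck \cite{KS} proved that it does for conditionally independent signals and \emph{public} announcements. In their setting the signals remain conditionally independent given the transcript. On a network this fails for the part of the transcript that an agent sees.

Kearns, Roth and Ryu \cite{KRR} study agents on an acyclic graph who fit linear predictors to their own features and their parents' predictions. Bateni et al.\ \cite{BHHJT} treat the logistic analogue. These works combine orthogonality with a telescoping sum of loss improvements along a path, and their bounds depend on the size of the features and of the optimal coefficients. The proof of Theorem \ref{th:dir} carries out that scheme on a tree. The faster rate of Theorem \ref{th:und} comes from cancellation over time, which uses the agents' memory and the mutuality of observation.

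\section{Model}

The state $\omega\in\{0,1\}$ is uniformly distributed; other priors are treated in Remark \ref{rem:prior}. The signals $s=(s_1,\dots,s_m)$ take values in arbitrary measurable spaces and are independent given $\omega$. Agent $i\in[n]$ sees the signals in a set $A_i\subset[m]$, which may be empty, and every signal is seen by someone. We say that the signals are \emph{private} if the sets $A_i$ are disjoint. The optimal forecast is $r^*=\Pro(\omega=1\mid s)$.

A network specifies which agents each agent observes. It is \emph{undirected} if observation is mutual. We assume that $n\ge2$ and that the network is strongly connected, and we denote its diameter by $D$. The information $\cF_i^t$ of agent $i$ in round $t=0,1,\dots$ is generated by her signals and by the forecasts made before round $t$ by the agents she observes. Her forecast is
\[
F_i^t=\Pro(\omega=1\mid\cF_i^t).
\]

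The logarithmic loss is $l(q,\omega)=-\omega\ln q-(1-\omega)\ln(1-q)$. We call $q$ a \emph{Bayesian forecast} if $q=\Pro(\omega=1\mid\cG)$ for some $\cG\subset\sigma(s)$. Its regret is
\[
R(q)=\E[l(q,\omega)-l(r^*,\omega)]=\E[H(q)-H(r^*)]=\E\,\KL(r^*\|q),
\]
where $H$ is the binary entropy and $\KL$ is the binary relative entropy. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
R(q)\ge 2\,\E(r^*-q)^2 .
\end{equation}
We write $R_i^t=R(F_i^t)$. This quantity is at most $\ln2$ and does not increase with $t$.

\begin{definition}
The \emph{$\eps$-learning time} is the first round $t$ in which $R_i^t\le\eps$ for every agent $i$.
\end{definition}

Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line, and $\|X\|_p=(\E|X|^p)^{1/p}$.

\section{Results}

\subsection{Undirected Networks}
We begin by placing Example 1 of \cite{BG} on a network, to show how information is lost and later recovered.

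\begin{example}
Three agents hold binary signals $s_1,s_2,s_3$ of the same accuracy. One expert is linked to the holders of $s_1,s_2$, another is linked to the holders of $s_2,s_3$, and an aggregator is linked to both experts. Every signal is at distance two from the aggregator. Yet in round $2$ she cannot tell $(0,1,0)$ from $(1,0,1)$, because in both cases she hears $\frac12$ from both experts. The missing information comes from the holder of $s_2$. She hears the same two forecasts, removes the double counting of her own signal, and announces $r^*$. This correction reaches the aggregator in round $4$.
\end{example}

In a larger network the corrections may themselves be confounded. Our main positive result limits how long this can go on.

\begin{theorem}\label{th:und}
For every connected undirected network, every information structure and every $\eps\in(0,\frac12]$, the $\eps$-learning time is at most
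\[
\frac{C}{\sqrt\eps}\,\min\Big\{n,\ \sqrt{nD}\,\ln^2\frac1\eps\Big\}.
\]
In particular, $R_i^t\le Cn^2/t^2$ for every agent $i$ and every $t\ge1$.
\end{theorem}

An exact real number can carry a whole signal profile in its low-order digits. The theorem does not rely on this.

\begin{proposition}\label{pro:round}
Theorem \ref{th:und} holds for a given $\eps$ also if the agents announce only $\lfloor F_i^t/\kappa\rfloor$ and update on these messages by Bayes' rule, provided that $0<\kappa\le c\eps^2/n$.
\end{proposition}

The negative result matches the first bound of Theorem \ref{th:und}.

\begin{theorem}\label{th:low}
For every $n\ge17$ and $t\ge1$ there are a connected undirected network with $n$ agents, finite private signals with log-likelihood ratios in $[-2,2]$, and an agent $i$ such that
\[
R_i^t\ \ge\ 2\,\E(r^*-F_i^t)^2\ \ge\ c\min\{1,n^2/t^2\}.
\]
Consequently, for $n\ge17$ and $\eps$ below an absolute constant, the worst-case $\eps$-learning time on undirected networks is $\Theta(n/\sqrt\eps)$.
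\end{theorem}

By \eqref{eq:pinsker}, the two theorems give the same tight rate for the square loss. Whether the factor $\sqrt{nD}$ is optimal when $D$ is much smaller than $n$ remains open.

\subsection{Directed Networks}

\begin{theorem}\label{th:dir}
For every strongly connected directed network, every information structure and every $\eps\in(0,\frac12]$, the $\eps$-learning time is at most $CnD\eps^{-1}\ln^4(1/\eps)$.
\end{theorem}

\begin{remark}\label{rem:prior}
Theorems \ref{th:und} and \ref{th:dir} hold for every prior $\mu\in(0,1)$, with constants that do not depend on $\mu$. A forecast is a one-to-one function of a likelihood ratio, so $\cF=\cF_i^t$ does not depend on the prior. The regret is the conditional mutual information $I(\omega;s\mid\cF)$. Generate the uniform prior by letting a fair coin $\xi$ choose between the priors $\mu$ and $1-\mu$. Then $I(\omega;s\mid\cF)=I(\omega,\xi;s\mid\cF)\ge I(\omega;s\mid\cF,\xi)$. Hence the regret under $\mu$ is at most twice the regret under the uniform prior.
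\end{remark}

\section{Proofs}

We first prove the positive results (Theorem \ref{th:und}, Proposition \ref{pro:round} and Theorem \ref{th:dir}), and then the negative result (Theorem \ref{th:low}). Table \ref{tb:not} lists the notation of the positive results.

\begin{table}[h]
\centering
\caption{Notation.}\label{tb:not}
\medskip
\begin{tabular}{|c|l|}
\hline
$F_i^t,\ R_i^t$ & Forecast and regret of agent $i$ in round $t$.\\ \hline
$r^*$ & The optimal forecast.\\ \hline
$y_j$ & Log-likelihood ratio of signal $j$.\\ \hline
$\rho,\ L$ & Current bound on the regret, and the threshold $L=2\ln(24/\rho)$.\\ \hline
$z_j,\ b_j$ & Truncated version of $y_j$, and a weight that measures its strength.\\ \hline
$Z_B,\ b_B$ & Sums of $z_j$ and of $b_j$ over $j\in B$; we write $Z=Z_{[m]}$.\\ \hline
\end{tabular}
\end{table}

\subsection{A linear bound in the log-likelihood space}

Let $f_j^0,f_j^1$ be the densities of $s_j$ in the two states with respect to a common measure, and let $y_j=\ln(f_j^1/f_j^0)\in[-\infty,\infty]$. The log-odds of $r^*$ equal $\sum_jy_j$.

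Let $Z$ be any bounded random variable. The forecast with log-odds $Z$ has loss $\ln(1+e^Z)-\omega Z$. Since $\ln(1+e^z)$ is the convex conjugate of $-H$, we have $H(q)\le\ln(1+e^Z)-qZ$ pointwise. Therefore every Bayesian forecast $q$ satisfies
\begin{equation}\label{eq:fenchel}
R(q)\le\E[(\omega-q)Z]+\E\big[\ln(1+e^Z)-\omega Z-l(r^*,\omega)\big].
\end{equation}
The last term vanishes for $Z=\sum_jy_j$, but this sum may be arbitrarily large. The following lemma provides a substitute that is still additive over the signals. We write $\phi(q)=\min\{q,1-q\}$.

\begin{lemma}\label{lem:lin}
Let $\rho\in(0,1]$ and $L=2\ln(24/\rho)$. There are bounded functions $z_j=z_j(s_j)$ and numbers $b_j\ge0$ with $\sum_jb_j\le L+1$ such that:
\begin{itemize}
\item[(a)] Every Bayesian forecast $q$ satisfies $R(q)\le\E[(\omega-q)Z]+\rho/4$.
\item[(b)] For every $B\subset[m]$ we have $\|Z_B\|_2^2\le CL^3b_B$ and $\|Z_B\|_4\le CL^2$.
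\item[(c)] For every $B\subset[m]$ we have $\E[\phi(r^*)Z_B^2]\le8$.
\end{itemize}
\end{lemma}

The proof appears in Appendix \ref{ap:ext}.

Next we distribute the linear term over a spanning tree with root $i$. Denote the parent of $k\ne i$ by $k'$. Assign every signal to one agent who sees it, and let $B_k$ be the set of signals assigned to $k$ or to her descendants. For each agent $k$, let $q_k$ be her forecast in some round. If signal $j$ is assigned to $k$ then $\E[(\omega-q_k)z_j]=0$, and so $\E[(\omega-q_i)z_j]=\E[(q_k-q_i)z_j]$. We expand $q_k-q_i$ along the path from $i$ to $k$ and sum over $j$. Together with Lemma \ref{lem:lin}(a), this gives
\begin{equation}\label{eq:tree}
R(q_i)-\frac\rho4\ \le\ \sum_{k\ne i}\E\big[(q_k-q_{k'})Z_{B_k}\big].
\end{equation}

\subsection{Proof of Theorem \ref{th:und}}

\subsubsection{Accumulated disagreement on an edge}

We use Burkholder's inequality \cite{Burkholder} in the following form. If $X_0,\dots,X_U$ is a martingale and $v_1,\dots,v_U\in[-1,1]$ are constants, then
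\[
\Big\|\sum_{u=1}^Uv_u(X_u-X_{u-1})\Big\|_4\le3\|X_U\|_4 .
\]
The point of the next lemma is that its bound does not depend on $N$.

\begin{lemma}\label{lem:edge}
Let agents $i$ and $k$ observe each other, and suppose that $R_i^{t_0},R_k^{t_0}\le\rho\le1$. Let $z_j,b_j$ be as in Lemma \ref{lem:lin}. Then for every $N\ge1$ and $B\subset[m]$,
\[
\Big|\sum_{t=t_0}^{t_0+2N-1}\E\big[(F_i^t-F_k^t)Z_B\big]\Big|\le C\sqrt\rho\,\min\big\{1,\,L^{3/2}\sqrt{b_B}\big\}.
\]
\end{lemma}

\begin{proof}
We have $\sum_t(F_i^t-F_k^t)=M_{ik}-M_{ki}$, where
\[
M_{ik}=\sum_{u=0}^{N-1}\big(F_i^{t_0+2u+1}-F_k^{t_0+2u}\big).
\]
By symmetry it suffices to bound $|\E[M_{ik}Z_B]|$.

Denote the alternating sequence $F_k^{t_0},F_i^{t_0+1},F_k^{t_0+2},\dots$ by $p_0,p_1,p_2,\dots$, and let $\cG_u=\sigma(p_0,\dots,p_u)$. The agent who announces $p_u$ knows $p_0,\dots,p_u$. By the tower property, $p_u=\E[\omega\mid\cG_u]=\E[r^*\mid\cG_u]$. Define
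\[
\cT X=\sum_{u=0}^{N-1}\big(\E[X\mid\cG_{2u+1}]-\E[X\mid\cG_{2u}]\big).
\]
The operator $\cT$ is an orthogonal projection in $L^2$. It annihilates $\cG_0$-measurable variables and commutes with multiplication by bounded ones. Burkholder's inequality gives $\|\cT X\|_4\le3\|X\|_4$. Since $M_{ik}=\cT(r^*-p_0)$,
\begin{equation}\label{eq:adj}
\E[M_{ik}Z_B]=\E[(r^*-p_0)\,\cT Z_B].
\end{equation}
By Cauchy--Schwarz, \eqref{eq:pinsker} and Lemma \ref{lem:lin}(b), the absolute value of \eqref{eq:adj} is at most $C\sqrt\rho\,L^{3/2}\sqrt{b_B}$.

It remains to bound it by $C\sqrt\rho$. Let
\[
h=\big(\sqrt{r^*}-\sqrt{p_0}\big)^2+\big(\sqrt{1-r^*}-\sqrt{1-p_0}\big)^2 .
\]
The squared Hellinger distance satisfies $h\le\min\{2,\KL(r^*\|p_0)\}$. Thus $\E h\le\rho$, $\|h\|_{4/3}\le2\rho^{3/4}$ and $\|h\|_2\le2\rho^{1/2}$. We also have, pointwise,
\begin{equation}\label{eq:point}
|r^*-p_0|\le2\sqrt{\phi(p_0)h}+h,\qquad \phi(p_0)\le2\phi(r^*)+2h .
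\end{equation}
For the first inequality we may assume that $p_0\le\frac12$, and then $|r^*-p_0|=|\sqrt{r^*}-\sqrt{p_0}|(\sqrt{r^*}+\sqrt{p_0})\le\sqrt h(2\sqrt{p_0}+\sqrt h)$. For the second we may assume that $r^*\le\frac12$, and then $\phi(p_0)\le p_0\le(\sqrt{r^*}+\sqrt h)^2$.

Since $\sqrt{\phi(p_0)}\,\cT Z_B=\cT(\sqrt{\phi(p_0)}\,Z_B)$, the second inequality in \eqref{eq:point} and Lemma \ref{lem:lin}(b),(c) give
\[
\E[\phi(p_0)(\cT Z_B)^2]\le\E[\phi(p_0)Z_B^2]\le16+2\|h\|_2\|Z_B\|_4^2\le16+C\rho^{1/2}L^4\le C .
\]
By the first inequality in \eqref{eq:point} and H\"older's inequality, the absolute value of \eqref{eq:adj} is at most
\[
2\sqrt{\E h}\,\sqrt{\E[\phi(p_0)(\cT Z_B)^2]}+\|h\|_{4/3}\|\cT Z_B\|_4\le C\sqrt\rho+C\rho^{3/4}L^2\le C\sqrt\rho .
\]
In the last two displays we used that $\rho^{1/4}L^2$ is bounded on $(0,1]$.
\end{proof}

\subsubsection{Halving the regret}

Suppose that in round $t_0$ all regrets are at most $\rho\le1$. Fix an agent $i$ and a shortest-path tree rooted at $i$. Every signal lies in at most $D$ of the sets $B_k$, so $\sum_{k\neq i}b_{B_k}\le D(L+1)$. By Cauchy--Schwarz,
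\[
\sum_{k\ne i}\min\big\{1,L^{3/2}\sqrt{b_{B_k}}\big\}\le2\Gamma(\rho),\qquad\text{where }\ \Gamma(\rho)=\min\{n,L^2\sqrt{nD}\}.
\]
Apply \eqref{eq:tree} with $q_k=F_k^t$ and average over $t=t_0,\dots,t_0+2N-1$. The regret of $i$ does not increase with time, so Lemma \ref{lem:edge} yields
\begin{equation}\label{eq:halve}
R_i^{t_0+2N}\le\frac\rho4+\frac{C\,\Gamma(\rho)\sqrt\rho}{N}.
\end{equation}
Hence after $C\Gamma(\rho)/\sqrt\rho$ further rounds all regrets are at most $\rho/2$.

We start with $t_0=0$ and $\rho=1$, and repeat this step as long as $\rho>\eps$. In every step $\Gamma(\rho)\le\Gamma(\eps)$, and the terms $\rho^{-1/2}$ form a geometric series. The total number of rounds is therefore at most $C\Gamma(\eps)/\sqrt\eps$. \qed

\subsection{Proof of Proposition \ref{pro:round}}

Inequality \eqref{eq:tree} does not depend on what is announced, so only Lemma \ref{lem:edge} needs attention. Let $\rho\ge\eps$. In the proof of that lemma, let $\cG_u$ be generated by the first $u+1$ alternating \emph{messages}, and define $p_u=\E[\omega\mid\cG_u]$. The speaker knows these messages, so $p_u$ is the conditional expectation of her forecast given $\cG_u$. Her message confines her forecast to an interval of length $\kappa$. Hence $p_u$ differs from her forecast by at most $\kappa$.

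Since $|H(x)-H(y)|\le H(|x-y|)\le2\sqrt{|x-y|}$, we have $R(p_0)\le\rho+2\sqrt\kappa\le2\rho$. The bounds on $\E[(r^*-p_0)\cT Z_B]$ therefore hold with larger constants. Moreover, $|M_{ik}-\cT(r^*-p_0)|\le2N\kappa$. So the bound of Lemma \ref{lem:edge} grows by at most $4N\kappa\|Z_B\|_1\le CN\kappa L^2$, and the right-hand side of \eqref{eq:halve} grows by at most $Cn\kappa L^2$. As $\rho L^2$ is bounded, this is at most $\rho/8$ when $\kappa\le c\eps^2/n$ and $c$ is small enough. The halving step goes through as before. \qed

\subsection{Proof of Theorem \ref{th:dir}}

If $k$ observes $k'$ then $F_{k'}^t$ is $\cF_k^{t+1}$-measurable. Conditioning both losses on $\cF_k^{t+1}$ gives
\begin{equation}\label{eq:step}
R_{k'}^t-R_k^{t+1}=\E\,\KL(F_k^{t+1}\|F_{k'}^t)\ge2\|F_k^{t+1}-F_{k'}^t\|_2^2 .
\end{equation}

Fix an agent $i$ and a round $t$ with $\rho/2<R_i^t\le\rho\le1$, and let $\Delta=R_i^t-R_i^{t+2D}$. Take a tree rooted at $i$ in which every agent $k\neq i$ observes her parent and has depth $d_k\le D$. Put $q_k=F_k^{t+d_k}$, with $d_i=0$, and $\delta_k=R(q_{k'})-R(q_k)\ge0$.

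There is also a path of length at most $D$ that carries information from $k$ back to $i$. By \eqref{eq:step}, $R_i^{t+2D}\le R(q_k)$. Hence the numbers $\delta_k$ along any path from the root add up to at most $\Delta$. A signal belongs to $B_k$ exactly for the agents $k$ on one such path, so $\sum_{k\neq i}\delta_kb_{B_k}\le(L+1)\Delta$. By \eqref{eq:tree}, \eqref{eq:step} and Lemma \ref{lem:lin}(b),
\[
\frac\rho4\le\sum_{k\ne i}\sqrt{\delta_k}\,\|Z_{B_k}\|_2\le CL^{3/2}\Big(n\sum_{k\ne i}\delta_kb_{B_k}\Big)^{1/2}\le CL^2\sqrt{n\Delta}.
\]
So while the regret of $i$ lies in $(\rho/2,\rho]$, it drops by at least $c\rho^2/(nL^4)$ every $2D$ rounds. It leaves this interval within $CnDL^4/\rho$ rounds. Summing over the values $\rho=1,\frac12,\frac14,\dots$ that exceed $\eps$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:low}}

Let $d=\lfloor(n+4)/21\rfloor\ge1$, $K=4\lceil t/d\rceil+4$ and $\gamma=1/(100K)$. In this subsection all announcements are written as log-odds. An agent \emph{knows} a variable at a signal profile if it is constant on her information set at that profile.

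\subsubsection{The signals and the network}

Let $\sigma,\tau\in\{-1,1\}$, and let $x_1,\dots,x_7$ range over the even integers in $[-K,K]$. There are nine signals:
\[
s_0=\sigma,\qquad s_5=(\tau,x_5),\qquad s_j=x_j\ \text{ for }j\in\{1,2,3,4,6,7\},
\]
and $s_8$, which is a pair of even integers in $[-20K,20K]$. To each signal we attach a vector in $\mathbb Z^2$:
\begin{align*}
&\psi_0=(\sigma,0), &&\psi_j=(x_j,0)\ \text{ for }1\le j\le4,\\
&\psi_5=(\tau(3K+x_5),\,x_5), &&\psi_j=(0,x_j)\ \text{ for }j=6,7, &&\psi_8=s_8 .
\end{align*}
For $v\in\mathbb Z^2$ let $\langle v\rangle=\gamma(\sqrt2\,v_1+v_2)$. This map is additive and one-to-one. In state $\omega$, the probability of each value of $s_j$ is proportional to $\exp((\omega-\frac12)\langle\psi_j\rangle)$. Thus $y_j$ equals $\langle\psi_j\rangle$ plus a constant, and the sum of the $y_j$ over a fixed set of signals reveals exactly the sum of their vectors. Since $|\langle\psi_j\rangle|\le1$, we have $|y_j|\le2$.

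Let $\Psi=\sum_{j=0}^8\psi_j$, and note that $|\langle\Psi\rangle|\le1$. In state $\omega$ a profile has probability
\begin{equation}\label{eq:prob}
\alpha_\omega\exp\big((\omega-\tfrac12)\langle\Psi\rangle\big),
\end{equation}
where $\alpha_\omega$ is a normalizing constant. This is within a factor $e$ of the uniform probability. The log-odds of $r^*$ are $c_0+\langle\Psi\rangle$, where $c_0=\ln(\alpha_1/\alpha_0)\in[-1,1]$.

Each signal is held by its own agent, called its \emph{source}, and no other agent has a signal. There are six \emph{experts} $1,\dots,6$, with the sets
\[
S_i=\{i-1,i\}\ \text{ for }1\le i\le4,\qquad S_5=\{4,5,6\},\qquad S_6=\{6,7\},
\]
and an \emph{aggregator}, numbered $0$. We call these seven agents \emph{principal}. They are connected by internally disjoint paths as follows.
\begin{itemize}
\item Expert $i$ is joined to the source of each signal in $S_i$ by a path of length $d$.
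\item Each expert is joined to the aggregator by a path of length $d$, called a \emph{spoke}.
\item The aggregator is joined to the source of $s_8$ by a path of length $2d$.
\end{itemize}
This uses $21d-4\le n$ agents. The remaining agents form a path that hangs from the source of $s_8$.

\subsubsection{The opening rounds}

Let $a_i=\sum_{j\in S_i}y_j$ and $W_i=S_{i-1}\cup S_i\cup S_{i+1}$, where $S_0=S_7=\emptyset$.

\begin{lemma}\label{lem:open}
At every profile the following hold.
\begin{itemize}
\item[(i)] Expert $i$ announces $0$ before round $d$, and $a_i$ in rounds $d,\dots,3d-1$.
\item[(ii)] The aggregator announces $0$ before round $2d$. In round $2d$ her information is exactly $(a_1,\dots,a_6,s_8)$. Denote her announcement in that round by $\ell$.
\item[(iii)] An agent on a spoke, at distance $k\le d$ from the aggregator, knows $\ell$ in round $2d+k$.
\item[(iv)] In round $3d$ expert $i$ knows all the signals in $W_i$.
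\end{itemize}
\end{lemma}

\begin{proof}
We use two facts. First, an agent's information in round $u$ is a function of the signals within distance $u$ of her. Second, if her information is contained in $\cG$ and she hears $\Pro(\omega=1\mid\cG)$, then she repeats it.

By these facts each $y_j$ travels unchanged from its source to the principal agents at the ends of its paths. Signals outside $S_i$ are at distance at least $3d$ from expert $i$, which gives (i).

Consider an agent at distance $k<d$ from expert $i$. Signals outside $S_i$ are at distance at least $3d-k>d+k$ from her, so she repeats $a_i$ in round $d+k$. Every signal is at distance exactly $2d$ from the aggregator, so the aggregator's neighbors announce $0$ before round $2d-1$. This gives (ii).

Consider an agent on the spoke of expert $i$, at distance $k<d$ from the aggregator. Her information in round $2d+k$ is determined by the announcements of the aggregator up to round $2d$ and those of the expert up to round $d+2k<3d$. It is therefore contained in the aggregator's information in round $2d$. By induction on $k$ she hears $\ell$ and repeats it. This gives (iii).

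In round $2d$, the source of the signal $j$ common to $S_i$ and $S_{i+1}$ hears $a_i$ and $a_{i+1}$. She announces $a_i+a_{i+1}-y_j$, the log-odds given all the signals in $S_i\cup S_{i+1}$. For an agent at distance $k<d$ from her, the other signals are at distance at least $4d-k>2d+k$. So this announcement reaches both experts unchanged in round $3d$. Each expert then knows her own set of signals and the vector sums of the adjacent experts. These determine the signals in $W_i$. Indeed, the only cases with two unknown signals are $\psi_5+\psi_6$ and $\psi_4+\psi_5$. In both, the sign of the first coordinate is $\tau$, and the two coordinates then determine the rest.
\end{proof}

\subsubsection{The hidden bit}

Let $\chi=\sigma\tau$ and
\[
\theta=(\sigma,-\sigma,\sigma,-\sigma,\chi,-\chi,\chi),\qquad o_j=\theta_jx_j\quad(1\le j\le7).
\]
The triple $(\sigma,\tau,o)$ is just another way to write $(s_0,\dots,s_7)$.

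In round $2d$ the aggregator knows $s_8$ and the numbers
\[
\sigma+x_1,\quad x_1+x_2,\quad x_2+x_3,\quad x_3+x_4,\quad x_4+\tau(3K+x_5),\quad x_5+x_6,\quad x_6+x_7 .
\]
They determine $\tau$, and together with $\sigma$ they determine $x$. So her information set contains at most one other profile, the \emph{twin}, in which $\sigma$ is negated and $x$ is replaced by $x+2\theta$. In the twin, $\chi$ is negated, each $o_j$ becomes $-o_j-2$, and $\Psi$ becomes $\Psi+(0,2\chi)$. The twin exists exactly when $o$ lies in
\[
Q_*=\{-K,-K+2,\dots,K-2\}^7 .
\]
By \eqref{eq:prob}, the log-odds given a set of two profiles are the average of the log-odds given each of them. Hence $\ell=c_0+\langle\Psi+(0,\chi)\rangle$ if the twin exists, and $\ell=c_0+\langle\Psi\rangle$ otherwise. The second coordinate of $\Psi$ is even, so $\ell$ reveals which case occurred.

Fix $\lambda\in\mathbb Z^2$ with odd coordinates and $\|\lambda\|_\infty\le11K$, and let $E_\lambda$ be the event $\ell=c_0+\langle\lambda\rangle$. The vector $\sum_{j\le7}\psi_j+(0,\chi)$ has odd coordinates and sup-norm at most $9K$. Therefore every $(\sigma,\tau,o)\in\{-1,1\}^2\times Q_*$ extends to a profile in $E_\lambda$ by exactly one value of $s_8$. We identify
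\[
E_\lambda=\{-1,1\}^2\times Q_* .
\]

On $E_\lambda$ the optimal log-odds are $\ell-\gamma\chi$, and the probability \eqref{eq:prob} depends only on $\omega$ and $\chi$. Call a subset of $E_\lambda$ \emph{balanced} if half of its profiles have $\chi=1$. An agent whose information set lies in $E_\lambda$ announces $\ell$ if this set is balanced. She announces $\ell-\gamma$ or $\ell+\gamma$ exactly when she knows that $\chi=1$ or that $\chi=-1$, respectively.

Let $\Pi_0=(a_1,\dots,a_6,s_8)$ and $T_0=2d$. For an expert $i$ let $\Pi_i=(s_j)_{j\in W_i}$ and $T_i=3d$. By Lemma \ref{lem:open}, principal agent $i$ knows $\ell$ and $\Pi_i$ from round $T_i$ on. Define involutions $\iota_i$ on vectors $o$ as follows:
\begin{itemize}
\item $\iota_0$ replaces every $o_j$ by $-o_j-2$;
\item $\iota_1,\iota_2,\iota_3$ are the identity;
\item for $i=4,5,6$, the map $\iota_i$ negates the coordinates in $W_i$.
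\end{itemize}
A \emph{box} is a product of seven sets of even integers. Intersections of boxes are boxes, and so are their images under $\iota_i$.

\begin{lemma}\label{lem:cell}
Let $Q\subset Q_*$ be a box, let $i$ be a principal agent, and consider a profile in $E_\lambda$ with $o\in Q$. Let $X$ be the set of profiles in $\{-1,1\}^2\times Q$ with the same value of $\Pi_i$. If $\iota_i(o)\in Q$ then $X$ is balanced. Otherwise $\chi$ is constant on $X$.
\end{lemma}

\begin{proof}
For $i=0$, the set $X$ consists of the given profile and, if $\iota_0(o)\in Q$, its twin.

For $i=1,2,3$ we have $W_i\subset\{0,\dots,4\}$. Negating $\tau$ while keeping $\sigma$ and $o$ preserves $s_0,\dots,s_4$. So it maps $X$ onto itself and negates $\chi$.

For $i=4,5,6$ we have $5\in W_i$ and $0\notin W_i$. Thus $\Pi_i$ fixes $\tau$ and $(x_j)_{j\in W_i}$ but not $\sigma$. The profiles of $X$ with the given $\sigma$ agree with $o$ on $W_i$, and those with the opposite $\sigma$ agree with $-o$ on $W_i$. In both groups the other coordinates range freely over the sides of $Q$. So the second group is as large as the first if $\iota_i(o)\in Q$, and it is empty otherwise.
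\end{proof}

\subsubsection{Slow elimination}

\begin{lemma}\label{lem:slow}
For every principal agent $i$ and every round $u\ge T_i$ there is a box $Q_i^u\subset Q_*$ with the following properties on $E_\lambda$. If $o\in Q_i^u$ then $i$ announces $\ell$ in round $u$. If $o\notin Q_i^u$ then $i$ knows $\chi$ in round $u$. Moreover, $Q_i^u$ contains every even vector with $\|o\|_\infty\le K-2u/d$.
\end{lemma}

\begin{proof}
We use induction on $u$. Let $Q$ be the intersection of $Q_*$ with all the boxes $Q_k^{u'}$ such that $k\ne i$ is principal and $T_k\le u'\le u-\mathrm{dist}(i,k)$. If there are no such boxes then $Q=Q_*$. We make two observations about profiles in $E_\lambda$.

\emph{First, if $o\notin Q$ then $i$ knows $\chi$ in round $u$.} For some $k$ and $u'$ as above, agent $k$ knows $\chi$ in round $u'$ and announces $\ell-\gamma\chi$. There is a shortest path from $k$ to $i$ that consists of spokes. By Lemma \ref{lem:open}(iii), each agent on this path knows $\ell$ by the time the announcement reaches her. So she infers $\chi$ and repeats the announcement.

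\emph{Second, two profiles with $o\in Q$ and the same $\Pi_i$ give $i$ the same history up to round $u$.} The history of $i$ is determined by the signals on the paths that leave her, followed as far as the next principal agent $k$ if there is one, and by the announcements of these agents $k$ up to round $u-\mathrm{dist}(i,k)$. The signals in question are part of $\Pi_i$. Before round $T_k$ the announcements in question are $0$ or $a_k$, as specified in Lemma \ref{lem:open}, and $a_k$ is a function of $\Pi_i$. From round $T_k$ on they equal $\ell$, by the induction hypothesis.

Now take a profile with $o\in Q$, and let $X$ be as in Lemma \ref{lem:cell}. By the second observation, the information set of $i$ contains $X$. Since $i$ knows $\ell$ and $\Pi_i$, any other profile in this information set lies in $E_\lambda$ and has its vector outside $Q$. If there is such a profile then, by the first observation, $\chi$ is constant on the whole information set.

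If $\iota_i(o)\in Q$ then $X$ is balanced. Hence the information set equals $X$, and $i$ announces $\ell$. If $\iota_i(o)\notin Q$ then $\chi$ is constant on $X$, and $i$ knows $\chi$ whether or not the information set equals $X$. We may therefore take
\[
Q_i^u=Q\cap\iota_i(Q).
\]
Finally, $u\ge2d$ and principal agents are at distance at least $d$ from each other. So $Q$ contains all even vectors with $\|o\|_\infty\le K-2u/d+2$. Since $\iota_i$ increases the sup-norm by at most $2$, the last claim follows.
\end{proof}

We apply the lemma to the aggregator in round $u=dK/4$, which is at least $\max\{t,2d\}$. Consider the event that $|x_j|\le K/2$ for all $j$ and $\|s_8\|_\infty\le2K$. It contains at least a fraction $2^{-7}/100$ of all profiles, so by \eqref{eq:prob} its probability is at least $c$.

Every profile in this event has a twin and lies in some $E_\lambda$ with $\|\lambda\|_\infty\le11K$. It also satisfies $\|o\|_\infty\le K/2=K-2u/d$. Hence in round $u$ the aggregator still announces $\ell$, while the optimal log-odds are $\ell-\gamma\chi$. Both numbers lie in $[-3,3]$, so $|r^*-F_0^u|\ge c\gamma$ on the event. The mean square error does not increase with time, and $d\ge n/42$. Therefore
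\[
\E(r^*-F_0^t)^2\ge\E(r^*-F_0^u)^2\ge\frac{c}{K^2}\ge c\min\Big\{1,\frac{n^2}{t^2}\Big\}.
\]
Together with \eqref{eq:pinsker}, this proves the theorem. \qed

\appendix

\section{Proof of the Lemma on Extreme Signals}\label{ap:ext}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
Note that $L\ge6$ and $6e^{-L/2}=\rho/4$. We write $\E_\omega$ for expectation in state $\omega$. Let $\bar f_j=\max\{f_j^0,f_j^1\}$ and
\[
\beta_j=1-\int\sqrt{f_j^0f_j^1}=\frac12\int\bar f_j\,\big(1-e^{-|y_j|/2}\big)^2\in[0,1].
\]
The second expression shows that
\begin{equation}\label{eq:hel}
\int\bar f_j\min\{1,y_j^2\}\le C\beta_j,\qquad\int_{|y_j|>L}\bar f_j\le3\beta_j .
\end{equation}
Let $J$ be the shortest initial segment of $[m]$ with $\sum_{j\in J}\beta_j\ge L$, and let $J=[m]$ if there is none. For $j\in J$ set $z_j=\max\{-L,\min\{L,y_j\}\}$ and $b_j=\beta_j$. For $j\notin J$ set $z_j=0$ and $b_j=0$. Then $\sum_jb_j\le L+1$. The construction is symmetric in the two states, so we write the estimates for state $1$ only.

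\medskip\noindent\emph{Part (a).}
Let $j\in J$. Where $|y_j|>L$ we have $f_j^1e^{-z_j/2}\le e^{-L/2}\bar f_j$. By \eqref{eq:hel},
\begin{equation}\label{eq:tail}
\E_1\big[e^{-z_j/2}\,\mathbf 1\{|y_j|>L\}\big]\le3e^{-L/2}b_j\le b_j/2 .
\end{equation}
Elsewhere $f_j^1e^{-z_j/2}=\sqrt{f_j^0f_j^1}$, whose integral is at most $1-b_j$. So $\E_1e^{-z_j/2}\le1-b_j/2$, and this holds trivially for $j\notin J$.

In state $1$, the forecast with log-odds $Z$ has loss $\ln(1+e^{-Z})\le e^{-Z/2}$. If $\sum_jb_j\ge L$ then, by independence, its expected loss is at most $\prod_j(1-b_j/2)\le e^{-L/2}$. Otherwise $J=[m]$, and this forecast equals $r^*$ unless $|y_j|>L$ for some $j$. By \eqref{eq:tail}, its expected loss then exceeds that of $r^*$ by at most
\[
\sum_j\E_1\big[e^{-Z/2}\,\mathbf 1\{|y_j|>L\}\big]\le6e^{-L/2}\sum_j\frac{b_j}2\prod_{k\ne j}\Big(1-\frac{b_k}2\Big)\le6e^{-L/2}.
\]
Here the last sum is the probability that exactly one of several independent events occurs. In both cases the last term of \eqref{eq:fenchel} is at most $\rho/4$.

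\medskip\noindent\emph{Part (b).}
Let $j\in J$. Since $z_j^2\le L^2\min\{1,y_j^2\}$, \eqref{eq:hel} gives $\E_1z_j^2\le CL^2b_j$. Next,
\[
\Big|f_j^1z_j-2\Big(f_j^1-\sqrt{f_j^0f_j^1}\Big)\Big|\le(L+2)\,\bar f_j\min\{1,y_j^2\}.
\]
For $|y_j|\le1$ this follows from $|y-2(1-e^{-y/2})|\le y^2$, and for $|y_j|>1$ from the triangle inequality. The subtracted term integrates to $2b_j$, so $|\E_1z_j|\le CLb_j$.

Given the state, $Z_B$ is thus a sum of independent terms bounded by $L$, with mean at most $CLb_B$ in absolute value and variance $V\le CL^2b_B$. As $b_B\le L+1$, we get $\|Z_B\|_2^2\le CL^3b_B$. The fourth central moment is at most $3V^2+4L^2V\le CL^6$, and the mean is at most $CL^2$ in absolute value. Hence $\|Z_B\|_4\le CL^2$.

\medskip\noindent\emph{Part (c).}
Let $f^\omega=\prod_jf_j^\omega$. The profile $s$ has density $(f^0+f^1)/2$, and $r^*=f^1/(f^0+f^1)$. Using $\phi(r^*)\le\sqrt{r^*(1-r^*)}$ and $x^2\le4(e^{x/2}+e^{-x/2})$, we obtain
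\[
\E[\phi(r^*)Z_B^2]\le2\int\sqrt{f^0f^1}\,\big(e^{Z_B/2}+e^{-Z_B/2}\big).
\]
The integral of $\sqrt{f^0f^1}\,e^{Z_B/2}$ factors over the signals. For $j\notin B\cap J$ the factor is at most $1$. For $j\in B\cap J$, the integrand $\sqrt{f_j^0f_j^1}\,e^{z_j/2}$ is at most $f_j^1$ where $y_j\ge-L$, and at most $e^{-L}\bar f_j$ where $y_j<-L$. By \eqref{eq:hel} the factor is at most $1+3e^{-L}b_j$. The product is therefore at most $\exp(3e^{-L}(L+1))\le2$. The same bound holds with $-Z_B$ in place of $Z_B$, and (c) follows.
\end{proof}

\end{document}
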